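# Five Halves of a Logarithm: Asymptotically Optimal Codebooks for BlockLDLQ's Worst-Case Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound for BlockLDLQ in QuIP# assumes a $g$-dimensional stochastic quantizer whose error has second moment matrix at most $\sigma^2I$ at every input. We determine how small $\sigma^2$ can be as $g\to\infty$, for a fixed codebook and no randomness shared with the decoder. First, the best $\sigma^2$ of a codebook is exactly the worst-case constant in the LDL trace bound, even for exhaustive-search rounding. Second, the optimum over codebooks of unit density is
$$\sigma^2=\frac1{2\pi e}\Big(1+(5+o(1))\frac{\log g}{g}\Big).$$
The classical coefficients are $1$ for random inputs and $3$ for worst-case Euclidean error. Third, for finite codebooks that serve a ball of inputs at a fixed noise level, we find the optimal size up to a factor $g^{o(1)}$. The main step is a lower bound for arbitrary quantizers, including biased ones and ones with unbounded errors: the codebook must exceed the volume bound by a factor $g^{2-o(1)}$.

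## 1 Introduction

Post-training quantization methods for large language models increasingly round several weights at once. QuIP# (Tseng et al., 2024) does so with BlockLDLQ, which feeds the error of each block of $g$ weights into later blocks. Its analysis uses one property of the vector quantizer $\mathbf Q$:
$$\mathbf E\big[(\mathbf Q(x)-x)(\mathbf Q(x)-x)^T\big]\preceq\sigma^2I\qquad\text{for every }x. \tag{1}$$
The resulting bound is proportional to $\sigma^2$. A better codebook can improve it only through this number.

The usual measures of codebook quality do not determine $\sigma^2$. The normalized second moment averages over inputs, and the covering radius controls only the trace of the matrix in (1). Condition (1) concerns every input and every direction, because the feedback moves the input and the Hessian weights the directions.

We show that this requirement has its own cost, and we compute that cost in high dimension. Covering space by balls needs at most $O(g\log g)$ times as many points as volume alone requires. Condition (1) needs $g^{2-o(1)}$ times as many, and $O(g^2)$ times as many suffice. Table 1 expresses this in terms of noise.

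**Table 1.** The optimal noise per coordinate at unit density is $\frac1{2\pi e}\big(1+(c+o(1))\frac{\log g}g\big)$.

| Guarantee | $c$ | Excess bits per block | Source |
|---|---|---|---|
| Random input, or shared dither | 1 | $\frac12\log_2g$ | Zador (1982); Zamir & Feder (1996); Ordentlich (2025) |
| Every input, trace only | 3 | $\frac32\log_2g$ | Rogers (1957); Coxeter et al. (1959) |
| Every input and direction, as in (1) | **5** | $\frac52\log_2g$ | Theorem 4.1 |

**In summary**, we make three contributions.

1. We show that the best $\sigma^2$ in (1) limits every rounding algorithm that uses the same codebook on each block (Section 3).
2. We prove the last row of Table 1, by an entropy lower bound and a random construction (Section 4).
3. We prove that the same $\frac52\log g$ term governs finite codebooks on a ball (Section 5).

## 2 Background / Related Work

### 2.1 BlockLDLQ and Its Quantizer

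A *codebook* is a nonempty, locally finite set $C\subset\mathbb R^g$. A *quantizer* assigns to each input $x$, measurably, the distribution of an output $\mathbf Q(x)\in C$. Write $B_r$ for the centered ball of radius $r$ and $|\cdot|$ for the Euclidean norm of a vector. Logarithms are natural unless marked. The density of $C$ is
$$\operatorname{dens}(C)=\limsup_{R\to\infty}\frac{\#(C\cap B_R)}{\operatorname{vol}B_R}.$$

**Definition 2.1.** The *noise level* $\sigma^2(C)$ is the infimum of the $\sigma^2$ for which some quantizer into $C$ satisfies (1) on $\mathbb R^g$.

Let $W\in\mathbb R^{m\times n}$, where $g$ divides $n$, and let $H\succ0$ have $g$-block LDL decomposition $H=\mathbf L^T\mathbf D\mathbf L$. Theorem 4.1 of Tseng et al. (2024) and its proof show that, under (1), the output of BlockLDLQ satisfies
$$\mathbf E\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)\le m\sigma^2\operatorname{tr}\mathbf D\le\frac{gm\mu^2\sigma^2}{n}\operatorname{tr}(H^{1/2})^2. \tag{2}$$
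The second inequality assumes that $H$ is $\mu$-incoherent. The scalar case is due to Chee et al. (2023). Our subject is the factor $\sigma^2$.

### 2.2 Coverings and Dithering

Taking traces in (1) shows that the balls of radius $\sigma\sqrt g$ around $C$ cover space. The density of this covering is
$$\theta=\operatorname{dens}(C)\operatorname{vol}B_{\sigma\sqrt g}. \tag{3}$$
Coxeter et al. (1959) proved $\theta=\Omega(g)$ for every covering by equal balls. This is the best previous lower bound we know for (1). Rogers (1957) constructed coverings with $\theta=O(g\log g)$, so no argument based only on covering can reach our bound.

If the decoder subtracts a shared random dither, an optimal lattice has white error at every input (Zamir & Feder, 1996). The output then no longer lies in a fixed codebook. Without subtraction, the classical scalar method adds two independent uniform variables on $[-\frac12,\frac12]$ and rounds to $\mathbb Z$. This *triangular dither* gives error of mean $0$ and variance $\frac14$ at every input (Gray & Stockham, 1993; Wannamaker et al., 2000).

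Two recent works are close in spirit. Harbuzova et al. (2026) show that one codebook is within $0.11$ bit per coordinate of optimal for all quadratic metrics, for Gaussian inputs. Ordentlich et al. (2023) construct coverings of polynomial density whose multiplicity is nearly constant. Neither treats the optimal $\sigma^2$ in (1).

### 2.3 Sources of the Techniques

Our construction matches moments on a random sample. Combining polynomial moment inequalities with random convex hulls for this purpose is due to Hayakawa et al. (2023). Our lower bound starts from a dimension count familiar from polynomial reproduction (Strang & Fix, 1973). It reveals a Gaussian vector gradually, as in stochastic localization (Eldan, 2013). Klartag (2025) used the roughly $g^2/2$ parameters of an ellipsoid to gain a factor of $g$ for lattice packings. The same count appears here as an obstruction for every point set.

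## 3 The Noise Level and the Proxy Loss

We first check that the noise level is intrinsic to the rounding problem.

**Proposition 3.1.** *For every codebook $C$,*
$$\sigma^2(C)=\sup_x\ \max_{M\succeq0,\ \operatorname{tr}M=1}\ \inf_{c\in C}\,(c-x)^TM(c-x). \tag{4}$$
*Moreover, for every $m$ and every multiple $n$ of $g$,*
$$\sigma^2(C)=\sup_{W,\ H\succ0}\ \min_{\hat W}\ \frac{\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big)}{m\operatorname{tr}\mathbf D}, \tag{5}$$
*where every row of $\hat W$ ranges over $C^{n/g}$.*

Thus exhaustive search cannot improve the best constant in the first inequality of (2). The supremum in (5) is over all $W$ and $H$, with no incoherence restriction. The proof is a minimax argument (Appendix A).

## 4 Codebooks of Fixed Density

**Theorem 4.1.** *The following hold for all sufficiently large $g$, with absolute implied constants.*

1. *Every quantizer satisfying (1) on $\mathbb R^g$ has $\theta\ge g^2\exp(-O(\log^{6/7}g))$.*
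2. *Some quantizer with a periodic codebook has $\theta=O(g^2)$, and its error has mean zero and covariance exactly $\sigma^2I$ at every input.*

*Consequently,*
$$\inf_{\operatorname{dens}(C)\le1}\sigma^2(C)=\frac1{2\pi e}\left(1+\frac{5\log g+O(\log^{6/7}g)}{g}\right).$$

The last formula follows from (3) and $\operatorname{vol}B_{\sqrt g}\sim(2\pi e)^{g/2}/\sqrt{\pi g}$.

By (4), the theorem is also a statement about ellipsoids. Consider all ellipsoids whose semiaxes satisfy $\sum_ia_i^{-2}=g$, a family that includes the unit balls. The least density of a set meeting all of them is $g^{2+o(1)}/\operatorname{vol}B_1$. For unit balls alone it is $g^{1+o(1)}/\operatorname{vol}B_1$.

### 4.1 Reproducing Quadratics Requires Entropy

To see where $g^2$ comes from, suppose that $\mathbf Q$ is unbiased with covariance exactly $I$. Then $Y=\mathbf Q(u+\xi)-u$ satisfies
$$\mathbf E[YY^T\mid\xi]=I+\xi\xi^T.$$
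As $\xi$ varies near zero, the right side spans all symmetric matrices. So at least $g(g+1)/2$ codewords are used near $u$.

This count does not bound the density, because many of those codewords could be distant and rarely used. Also, (1) is only an inequality. The next lemma handles both difficulties. From now on,
$$\ell=\log g,\qquad q=\lceil\ell^{1/7}\rceil,\qquad\varepsilon=1/q,$$
and $v_+=\max(v,0)$, $v_-=\max(-v,0)$.

**Lemma 4.2.** *Let $g$ be sufficiently large and $\xi\sim N(0,\frac{4\ell}gI)$. Let $Y$ be a random vector with countably many values, and let $\mathcal G$ be an event determined by $(\xi,Y)$ on which $|Y|^2\le(1+\varepsilon)g$. Put $p(c)=\mathbf P(Y=c)$, $h=-\log p(Y)$, and*
$$\beta^2=\mathbf E\big\|\mathbf E[YY^T\mathbf 1_{\mathcal G}\mid\xi]-I-\xi\xi^T\big\|_F^2.$$
*Then $\mathbf E(h-2\ell)_+\ge2\ell-q^2\beta-O(\varepsilon\ell)$.*

The proof (Appendix B) reveals $\xi$ in $q^2$ steps. At each step, the codewords of conditional probability at least $1/(\varepsilon g^2)$ span few matrices. The less likely codewords must therefore reproduce nearly all of the new quadratic term, which forces their probabilities to change. Hypercontractivity prevents a codeword from jumping far across the threshold in one step. Appendix C compares the accumulated information with a count of nearby codewords.

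### 4.2 A Matching Construction

The uniform distribution on $B_{\sqrt{g+2}}$ has covariance $I$. Its first two moments can be matched by reweighting $O(g^2)$ random points of the ball. This gives the following quantizer, which Appendix D analyzes.

> **Algorithm 1: Moment-Matching Quantizer**
>
> **Input:** $x\in\mathbb R^g$ and the periodic codebook $C$ of Appendix D.
>
> 1. Round each coordinate of $x$ independently to $g^{-1/2}\mathbb Z$ with triangular dither. Call the result $\tilde x$.
> 2. Find a distribution on $C\cap(\tilde x+B_{\sqrt{g+2}})$ with mean $\tilde x$ and covariance $I$.
>
> **Output:** a sample from that distribution.

## 5 Finite Codebooks

A codebook with $k$ bits per weight is finite, so it can satisfy (1) only on a bounded set. We use $B_{\sqrt g}$, the set of blocks whose mean square is at most one. Let $N_g(\sigma)$ be the least size of a codebook with a quantizer satisfying (1) on this ball.

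**Theorem 5.1.** *Uniformly for $\sigma$ in any fixed compact subset of $(0,\infty)$, as $g\to\infty$,*
$$-O(\log^{6/7}g)\ \le\ \log N_g(\sigma)-\frac g2\log\left(1+\Big(\frac1\sigma-\frac1{\sqrt g}\Big)^2\right)-\frac52\log g\ \le\ O(1).$$
*The lower bound holds even if (1) is required only on the boundary sphere.*

Since $N_g$ is nonincreasing, the best $\sigma$ with at most $2^{kg}$ codewords, for fixed $k>0$, satisfies
$$\frac1\sigma=\sqrt{4^k\,g^{-(5+o(1))/g}-1}+\frac1{\sqrt g}.$$
The term $1/\sqrt g$ reflects the fact that (1) permits bias. Our construction shrinks each input toward the origin by almost exactly $\sigma$.

## 6 Conclusion

In high dimension, the quantizer assumption of BlockLDLQ costs $(\frac52+o(1))\log_2g$ bits per block. This is $(1+o(1))\log_2g$ more than controlling the worst-case Euclidean error.

The results are asymptotic and give no numerical bound at QuIP#'s block size $g=8$. They concern guarantees for every input, and do not bound the average loss after a random rotation. Our codebooks are random, and we give no fast decoder for them. It remains open whether the factor $\exp(O(\log^{6/7}g))$ can be removed, and whether a lattice attains the coefficient $5$.

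## A The Noise Level

**Proof of Proposition 3.1.** Fix $x$. The function $\sum_cp(c)(c-x)^TM(c-x)$ is bilinear in a finitely supported distribution $p$ on $C$ and a matrix $M\succeq0$ of trace one. The set of such $M$ is compact and convex. The minimax theorem (Sion, 1958) gives
$$\inf_p\lambda_{\max}\Big(\sum_cp(c)(c-x)(c-x)^T\Big)=\max_M\inf_c\,(c-x)^TM(c-x).$$
The right side is also a lower bound for distributions with infinite support.

If $\sigma^2$ strictly exceeds the right side of (4), each $x$ therefore has a finitely supported distribution that satisfies (1) on a neighborhood of $x$. A countable cover by such neighborhoods gives a measurable quantizer. This proves (4).

The first inequality of (2) shows that the right side of (5) is at most $\sigma^2(C)$. Conversely, fix $x$ and $M\succ0$ of trace one. Take $H=I_{n/g}\otimes M$, and let every block of $W$ equal $x$. Then $\mathbf D=H$, the loss separates over blocks, and the ratio in (5) is $\min_c(c-x)^TM(c-x)$. For singular $M$, use $(M+\delta I)/(1+g\delta)$ and let $\delta\downarrow0$. ∎

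## B The Entropy Inequality

We repeatedly use the following consequence of Jensen's inequality:
$$\mathbf EV_+\le\log(1+\mathbf Ee^V). \tag{6}$$
We also use Gaussian hypercontractivity (Nelson, 1973). If $z,z'$ are independent standard Gaussian vectors and $0\le\rho\le1$, then
$$\big\|\mathbf E[f(\rho z+\sqrt{1-\rho^2}\,z')\mid z]\big\|_2\le\|f(z)\|_{1+\rho^2}. \tag{7}$$

**Lemma B.1.** *If $A$ is symmetric, $\operatorname{tr}A=0$, $\|A\|_F\le1$ and $z\sim N(0,I)$, then $\mathbf E\exp(\frac{1-\varepsilon}2z^TAz)\le\sqrt q$.*

*Proof.* The eigenvalues $\lambda_i$ sum to zero, and $\sum_i|\lambda_i|^j\le1$ for $j\ge2$. The logarithm of the expectation is therefore
$$\frac12\sum_{j\ge2}\frac{(1-\varepsilon)^j}j\sum_i\lambda_i^j\le\frac12\log\frac1\varepsilon.\qquad∎$$

**Proof of Lemma 4.2.** Put $J=q^2$ and $s=4\ell/(gJ)$. Write $\xi=\sqrt s\,(z_1+\dots+z_J)$ with independent standard Gaussian vectors $z_j$, chosen so that $Y$ depends on them only through $\xi$. Let $\mathcal F_j$ be generated by $z_1,\dots,z_j$, and define
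$$p_j(c)=\mathbf P(Y=c\mid\mathcal F_j),\qquad h_j=-\log p_j(Y),\qquad\Delta_j=h_{j-1}-h_j,\qquad\kappa=\log(\varepsilon g^2).$$
Each $h_j$ is nonnegative and almost surely finite, and $h_0=h$.

Give the symmetric matrices the Frobenius inner product. Let $P_j$ be the orthogonal projection onto the orthogonal complement of
$$\operatorname{span}\big(\{I\}\cup\{cc^T:p_{j-1}(c)\ge e^{-\kappa}\}\big).$$
It is $\mathcal F_{j-1}$-measurable, and
$$\operatorname{rank}P_j\ge\frac{g(g+1)}2-\varepsilon g^2-1\ge\frac{(1-2\varepsilon)g^2}2.$$
We bound $T_j=\mathbf 1_{\mathcal G}\langle P_j(YY^T),z_jz_j^T\rangle$ in two ways.

*Step 1: a lower bound on $\mathbf ET_j$.* Let $a=\sqrt s\sum_{i<j}z_i$. Then
$$\mathbf E[I+\xi\xi^T\mid\mathcal F_j]=aa^T+\sqrt s\,(az_j^T+z_ja^T)+s\,z_jz_j^T+(1+(J-j)s)I.$$
Pair this with $P_j(z_jz_j^T)$ and average over $z_j$. The first and last terms vanish because $P_jI=0$. The second vanishes because it is odd in $z_j$. The third gives $2s\operatorname{rank}P_j$, since $\mathbf E(z^TAz)^2=2$ for each traceless symmetric $A$ of unit norm.

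Replacing $I+\xi\xi^T$ by $\mathbf E[YY^T\mathbf 1_{\mathcal G}\mid\xi]$ changes the expectation by at most $\beta(\mathbf E|z_j|^4)^{1/2}\le(g+1)\beta$. Hence
$$\mathbf ET_j\ge(1-2\varepsilon)sg^2-(g+1)\beta. \tag{8}$$

*Step 2: only unlikely codewords contribute.* Set
$$A_c=\frac{P_j(cc^T)}{\max(|c|^2,(1+\varepsilon)g)}.$$
This matrix is $\mathcal F_{j-1}$-measurable and satisfies the hypotheses of Lemma B.1. Since $e^{-\Delta_j}=p_{j-1}(Y)/p_j(Y)$,
$$\mathbf E\exp\Big(\frac{1-\varepsilon}2z_j^TA_Yz_j-\Delta_j\Big)\le\mathbf E\sum_cp_{j-1}(c)\exp\Big(\frac{1-\varepsilon}2z_j^TA_cz_j\Big)\le\sqrt q.$$
By (6), $\frac{1-\varepsilon}2z_j^TA_Yz_j\le\Delta_j+\alpha_j$, where $\alpha_j\ge0$ and $\mathbf E\alpha_j\le\log(1+\sqrt q)$.

On $\mathcal G$ we have $T_j=(1+\varepsilon)g\,z_j^TA_Yz_j$. Also $T_j=0$ off $\mathcal G$, and $T_j=0$ whenever $h_{j-1}\le\kappa$. Therefore
$$T_j\le\frac{2(1+\varepsilon)g}{1-\varepsilon}\Big((\Delta_j)_+\mathbf 1\{h_{j-1}>\kappa\}+\alpha_j\Big).$$
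Combining this with (8) gives
$$\mathbf E\big[(\Delta_j)_+\mathbf 1\{h_{j-1}>\kappa\}\big]\ge(1-4\varepsilon)\frac{2\ell}J-\beta-\log(1+\sqrt q). \tag{9}$$

*Step 3: there are no large jumps.* Since $\mathbf Ee^{-\Delta_j}\le1$, (6) gives $\mathbf E(\Delta_j)_-\le\log2$.

For the other direction, let $j\le J-q$ and $d=J-j+1$. Given $\mathcal F_{j-1}$, the probability $\mathbf P(Y=c\mid\xi)$ is a $[0,1]$-valued function of the standard Gaussian vector $d^{-1/2}(z_j+\dots+z_J)$. Its mean is $p_{j-1}(c)$. Applying (7) with $\rho^2=1/d$,
$$\mathbf E[p_j(c)^2\mid\mathcal F_{j-1}]\le p_{j-1}(c)^{2d/(d+1)}.$$
With $\gamma=(d-1)/(d+1)\ge1-2\varepsilon$, it follows that
$$\mathbf Ee^{\gamma h_{j-1}-h_j}=\mathbf E\sum_{c:\,p_{j-1}(c)>0}p_j(c)^2\,p_{j-1}(c)^{-\gamma}\le1.$$
By (6), $h_j\ge(1-2\varepsilon)h_{j-1}-\alpha_j'$, where $\alpha_j'\ge0$ and $\mathbf E\alpha_j'\le\log2$.

*Step 4: summation.* Let $\tau$ be the last $j\le J-q$ with $h_{j-1}>\kappa$, if there is one. Then $h_\tau\ge(1-2\varepsilon)\kappa-\alpha'_\tau$, and
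$$\sum_{j\le\tau}(\Delta_j)_+=h-h_\tau+\sum_{j\le\tau}(\Delta_j)_-.$$
Whether or not $\tau$ exists, we obtain
$$\sum_{j\le J-q}(\Delta_j)_+\mathbf 1\{h_{j-1}>\kappa\}\le(h-\kappa)_++2\varepsilon\kappa+\sum_{j\le J-q}\big(\alpha_j'+(\Delta_j)_-\big).$$
Take expectations and apply (9) to the $J-q=(1-\varepsilon)J$ terms on the left. This yields
$$\mathbf E(h-\kappa)_+\ge2\ell-q^2\beta-O(\varepsilon\ell+q^2\log q).$$
Finally, $\kappa=2\ell-\log q$ and $q^2\log q=O(\varepsilon\ell)$. ∎

## C Lower Bounds

### C.1 From Entropy to Counting

Call a function $\iota(u,c)$ a *log-rank bound* for a random vector $U$ if
$$\mathbf E\,\#\{c\in C:\iota(U,c)\le v\}\le e^v\qquad\text{for all }v\in\mathbb R.$$

**Lemma C.1.** *Let $\iota$ be a log-rank bound for $U$, let $Y\in C$ be jointly distributed with $U$, and let $h=-\log\mathbf P(Y=c\mid U)|_{c=Y}$. Then $\mathbf E\,\iota(U,Y)_-\le1$, and*
$$\mathbf E(h-2\ell)_+\le(1+1/\ell)\,\mathbf E\big(\iota(U,Y)-2\ell\big)_++O(\log\ell).$$

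*Proof.* The first claim follows from $\mathbf P(\iota(U,Y)\le-v)\le e^{-v}$. For the second, put $b=1+1/\ell$. Then
$$\mathbf Ee^{h-b\,\iota(U,Y)_+}\le\mathbf E\sum_ce^{-b\,\iota(U,c)_+}\le\int_0^\infty be^{-bv}e^v\,dv=\ell+1.$$
Now apply (6) and $b\,\iota_+\le b(\iota-2\ell)_++2\ell+2$. ∎

The next lemma contains everything the two lower bounds have in common.

**Lemma C.2.** *Let $\xi\sim N(0,\frac{4\ell}gI)$ be independent of $U$, and let $X$ be a function of $(U,\xi)$. Let $Y\in C$ be random, and put $Z=Y-X$ and $t=|Z|^2-g$. Suppose that:*

- *(a) $\mathbf E|X-U-\xi|^8=O(1)$ and $\mathbf E[ZZ^T\mid U,\xi]\preceq I$.*
- *(b) $t=t_1+t_2$, where $\mathbf E|t_1|=O(\ell)$, $\mathbf Et_2\ge0$ and $\mathbf Et_2^2=O(g)$.*
- *(c) A log-rank bound $\iota$ for $U$ and a random variable $\iota'$ satisfy $\mathbf E\iota'_-\le1$ and $\mathbf E|\iota(U,Y)-\iota'-2\ell|=O(\sqrt\ell)$.*

*Then $\mathbf E\iota'\ge2\ell-O(\ell^{6/7})$. The implied constant depends only on those in (a)–(c).*

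*Proof.* Put $\xi'=X-U$, and let $\mathcal G=\mathcal G_1\cap\mathcal G_2$, where
$$\mathcal G_1=\{t\le\varepsilon g/2\},\qquad\mathcal G_2=\{|\xi'|\le\varepsilon\sqrt g/10\}.$$
On $\mathcal G$ we have $|Y-U|^2\le(1+\varepsilon/4+\varepsilon/10)^2g\le(1+\varepsilon)g$. We will apply Lemma 4.2 to $Y-U$, conditionally on $U$. Write $\beta(U)$ for its error parameter.

Off $\mathcal G_1$ we have $t\le2|t_1|+8t_2^2/(\varepsilon g)$. By (b), $\mathbf E[t\mathbf 1_{\mathcal G_1^c}]=O(\ell)$, and so
$$\mathbf P(\mathcal G_1^c)=O(q\ell/g),\qquad\mathbf E\big[|Z|^2\mathbf 1_{\mathcal G_1^c}\big]=O(q\ell).$$

Let $S$, $\bar z$ and $\pi_0$ be the conditional expectations, given $(U,\xi)$, of $ZZ^T\mathbf 1_{\mathcal G_1}$, $Z\mathbf 1_{\mathcal G_1}$ and $\mathbf 1_{\mathcal G_1^c}$. By (a), $0\preceq S\preceq I$ and $|\bar z|\le1$. Since $\mathbf Et\ge-O(\ell)$,
$$\mathbf E\|I-S\|_F^2\le\mathbf E\operatorname{tr}(I-S)=-\mathbf Et+\mathbf E\big[|Z|^2\mathbf 1_{\mathcal G_1^c}\big]=O(q\ell).$$

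On $\mathcal G_2$, the matrix in the definition of $\beta(U)$ equals
$$(S-I)+(\bar z\xi'^T+\xi'\bar z^T)-\pi_0\,\xi'\xi'^T+(\xi'\xi'^T-\xi\xi^T).$$
Both $|\xi|$ and $|\xi'|$ have $L^8$ norm $O(\sqrt\ell)$. By Cauchy–Schwarz and (a), the Frobenius norms of the four terms have $L^2$ norms
$$O(\sqrt{q\ell}),\qquad O(\sqrt\ell),\qquad O\big(\ell\,\mathbf P(\mathcal G_1^c)^{1/4}\big)=o(1),\qquad O(\sqrt\ell).$$
Off $\mathcal G_2$ the matrix is $-I-\xi\xi^T$. Markov's inequality gives $\mathbf P(\mathcal G_2^c)=O(q^8\ell^4/g^4)$, so this part contributes $o(1)$. Thus $\mathbf E\beta(U)=O(\sqrt{q\ell})$.

Let $h$ be as in Lemma C.1. Averaging Lemma 4.2 over $U$ gives
$$\mathbf E(h-2\ell)_+\ge2\ell-O(q^{5/2}\ell^{1/2}+\ell/q)=2\ell-O(\ell^{6/7}).$$
By Lemma C.1 and (c), the left side is at most $(1+1/\ell)(\mathbf E\iota'+1)+O(\sqrt\ell)$. ∎

### C.2 Fixed Density

**Proof of Theorem 4.1(1).** Rescale so that $\sigma=1$, which leaves $\theta$ unchanged. We may assume $\theta\le g^2$. Put $\bar\theta=\max(\theta,1)$. It suffices to prove the bound for $\bar\theta$, since for large $g$ that bound forces $\bar\theta=\theta$.

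Let $U$ be uniform on $B_R$, and put $X=U+\xi$ and $Y=\mathbf Q(X)$. Fix a vector $y$ and a radius $r$. Only codewords in $B_{R+r+|y|}$ can be within distance $r$ of $U+y$, and each is so with probability at most $(r/R)^g$. For $R$ large, uniformly in $r$ and $y$, the density bound gives
$$\mathbf E\,\#\{c:|c-U-y|\le r\}\le2\bar\theta\,(r^2/g)^{g/2}(1+r/R)^g(1+|y|/R)^g.$$
As $R\to\infty$ with $g$ fixed,
$$\sup_{r\ge0}\,(r^2/g)^{g/2}(1+r/R)^ge^{-(r^2-g)/2}\to1,\qquad\mathbf E(1+|\xi|/R)^g\to1.$$
So we can choose $R$ such that
$$\iota(u,c)=\log(4\bar\theta)+\tfrac12(|c-u|^2-g)$$
is a log-rank bound for both $U$ and $X$.

Let $\iota'=\iota(X,Y)=\log(4\bar\theta)+t/2$. We check the hypotheses of Lemma C.2.

Condition (a) follows from (1). Lemma C.1 gives $\mathbf E\iota'_-\le1$, and $\mathbf Et\le0$ gives $\mathbf E\iota'\le\log(4\bar\theta)$. Hence $\mathbf E|t|=O(\ell)$, which is (b) with $t_2=0$. For (c), note that
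$$\iota(U,Y)-\iota'=\tfrac12|\xi|^2+\xi^TZ.$$
The first term is $2\ell+o(1)$ in $L^1$. By (1), $\mathbf E|\xi^TZ|\le\mathbf E|\xi|\le2\sqrt\ell$.

Lemma C.2 now gives $\log(4\bar\theta)\ge\mathbf E\iota'\ge2\ell-O(\ell^{6/7})$. ∎

### C.3 Finite Codebooks

**Lemma C.3.** *Let $\omega$ be uniform on the unit sphere, and let $T$ lie in a fixed compact subset of $(0,1)$. There is a constant $A_0$ such that, for all large $g$, all $y\in\mathbb R^g$ and all $v\ge0$,*
$$\mathbf P(|\omega-y|^2\le vT)\le A_0\,g^{-1/2}\,T^{g/2}e^{g(v-1)/2}.$$

*Proof.* If $vT<1$, the event lies in a cap of angular radius $\phi<\pi/2$ with $\sin^2\phi=vT$. Writing the cap as a graph over its base, its area is
$$\sin^{g-1}\phi\int_{w\in\mathbb R^{g-1},\,|w|\le1}(1-|w|^2\sin^2\phi)^{-1/2}\,dw.$$
Comparison with the hemisphere shows that its probability is at most $\sin^{g-1}\phi$. Bounding the integrand by $1/\cos\phi$ shows that the probability is also $O(g^{-1/2}\sin^{g-1}\phi/\cos\phi)$.

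For $\frac12\le v\le\frac{1+T}{2T}$, use the second bound and $v\le e^{v-1}$. For all other $v$, use the bound $(vT)^{(g-1)/2}$, which is trivial when $vT\ge1$. In this range $ve^{1-v}$ is bounded away from $1$, and the resulting exponential gain absorbs the factor $g^{-1/2}$. ∎

**Proof of the lower bound in Theorem 5.1.** Divide all vectors by $\sigma$. Then (1) holds with constant $1$ on the sphere of radius $r=\sqrt g/\sigma$. Define
$$r_1=r-1,\qquad R^2=g+r_1^2,\qquad\lambda=r_1^2/R^2,\qquad\nu=r_1-\lambda r.$$
For large $g$, $\lambda$ stays in a compact subset of $(0,1)$, and $0<\nu=O(\sqrt g)$.

Apply Lemma C.3 with $T=g/R^2$, and put
$$\vartheta=A_0\,(\#C)\,g^{-1/2}(g/R^2)^{g/2}.$$
Since $R^2/g=1+(1/\sigma-1/\sqrt g)^2$, it suffices to prove $\log\vartheta\ge2\ell-O(\ell^{6/7})$. We may assume $\vartheta\le g^2$.

For $|u|=r$, define
$$\iota(u,c)=\log\vartheta+\frac12\Big(R^2\Big|\frac ur-\frac{r_1c}{R^2}\Big|^2-g\Big)=\log\vartheta+\frac12\Big(r_1^2-\frac{2r_1}r\,u^Tc+\lambda|c|^2\Big).$$
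By Lemma C.3, this is a log-rank bound for a uniform point of the sphere.

Let $U$ be such a point, and put $X=r(U+\xi)/|U+\xi|$ and $Y=\mathbf Q(X)$. By rotation invariance, $X$ is also uniform on the sphere. We again check the hypotheses of Lemma C.2.

*Condition (a).* This follows from (1) and
$$|X-U-\xi|\le\frac{\big|2U^T\xi+|\xi|^2\big|}r=O(\ell/\sqrt g)\quad\text{in }L^8. \tag{10}$$

*Condition (b).* Let $a=1+X^TZ/r$. By (1), $\mathbf E(a-1)^2\le1$, so $\mathbf Ea\ge0$ and $\mathbf Ea^2\le4$. We have $X^TY/r=r_1+a$ and $|Y|^2=R^2-1+2ra+t$. Substitution gives
$$\iota':=\iota(X,Y)=\log\vartheta+\frac\lambda2(t-1)-\nu a.$$
Since $\mathbf Et\le0$, we get $\mathbf E\iota'\le\log\vartheta$. Lemma C.1 gives $\mathbf E\iota'_-\le1$. Thus $-1\le\log\vartheta\le2\ell$ and $\mathbf E|\iota'|=O(\ell)$. Condition (b) therefore holds with
$$t_1=1+\frac2\lambda(\iota'-\log\vartheta),\qquad t_2=\frac{2\nu a}\lambda.$$

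*Condition (c).* Because $|X|=|U|$,
$$\iota(U,Y)-\iota'=\frac{r_1}r\Big(\frac12|X-U|^2+(X-U)^TZ\Big).$$
By (10) and (1), this is $2\ell+O(\sqrt\ell)$ in $L^1$.

Lemma C.2 gives $\log\vartheta\ge\mathbf E\iota'\ge2\ell-O(\ell^{6/7})$. ∎

## D Constructions

We use two published results.

- *Moment comparison* (Bourgain, 1991; Carbery & Wright, 2001). There is an absolute constant $A_1$ such that $\|f\|_4\le A_1\|f\|_2$ for every polynomial $f$ of degree at most two, under the uniform distribution on any convex body.
- *The net theorem* (Haussler & Welzl, 1987; Blumer et al., 1989). Fix $c_0>0$. For a suitably measurable family of sets of VC dimension $d$, a sample of $O_{c_0}(d+\log(1/\delta))$ independent points meets every member of measure at least $c_0$, with probability at least $1-\delta$.

**Lemma D.1.** *Let $\Omega$ be a ball or a flat torus of dimension $g$. Consider at most $e^{g^2}/4$ convex bodies embedded in $\Omega$, each occupying at least a fraction $\varphi$ of its volume. There is a set $C\subset\Omega$ of $O(g^2/\varphi)$ points such that, for each body $K$, some distribution on $C\cap K$ has the same first and second moments as the uniform distribution on $K$.*

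*Proof.* Fix $K$, and let $f$ be a nonzero polynomial of degree at most two with mean zero on $K$. Moment comparison and Hölder's inequality give $\|f\|_1\ge A_1^{-2}\|f\|_2$. Since $\mathbf Ef_-=\|f\|_1/2$, Cauchy–Schwarz gives $\mathbf P(f<0)\ge1/(4A_1^4)$.

The sets $\{f<0\}$ have VC dimension $O(g^2)$. So, for an absolute constant $A_2$, any sample of at least $A_2g^2$ independent uniform points of $K$ meets all of them with probability at least $1-e^{-g^2}$.

On this event, the mean of $(y,yy^T)$ over $K$ lies in the convex hull of its sampled values. Otherwise, strict separation would give a polynomial $f$ of degree at most two that has mean zero and is positive on the whole sample.

Now draw $\lceil(2A_2+8)g^2/\varphi\rceil$ independent uniform points of $\Omega$. By the Chernoff bound, $K$ receives at least $A_2g^2$ of them, except with probability $e^{-g^2}$. Given their number, these points are independent and uniform in $K$. A union bound over the bodies finishes the proof. ∎

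**Proof of Theorem 4.1(2).** Let $\Omega=\mathbb R^g/(3\sqrt g\,\mathbb Z^g)$. The grid $g^{-1/2}\mathbb Z^g$ has $(3g)^g$ points $\tilde x$ in $\Omega$, and each ball $\tilde x+B_{\sqrt{g+2}}$ embeds in $\Omega$. Apply Lemma D.1 to these balls and extend the resulting set periodically. This gives a codebook with
$$\operatorname{dens}(C)=O(g^2)/\operatorname{vol}B_{\sqrt{g+2}}$$
for which step 2 of Algorithm 1 is always feasible.

Step 1 is unbiased with covariance $I/(4g)$. Given $\tilde x$, step 2 is unbiased with covariance $I$. The total error therefore has mean zero and covariance $\sigma^2I$, where $\sigma^2=1+1/(4g)$. Since $\sigma^2g\le g+2$, we have $\theta=O(g^2)$. ∎

**Proof of the upper bound in Theorem 5.1.** Put $r=(1+1/g)\sqrt g/\sigma$. Choose a $1/g$-net of $B_r$ with at most $(3rg)^g$ points. For each net point $\tilde x$, choose a unit vector $v$ with $\tilde x=|\tilde x|v$, and define the cylinder
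$$K_{\tilde x}=\{\tilde x+av+w:\ -1\le a\le-1+g^{-1/2},\ \ w\perp v,\ \ |w|^2\le g+1\}.$$
For a uniform point of this cylinder, $a^2\le1$. The vector $w$ is independent of $a$, is centered, and has identity covariance on $v^\perp$. So the second moment matrix about $\tilde x$ is at most $I$.

For large $g$, every cylinder lies in $B_{R'}$, where
$$R'^2=(r-1+g^{-1/2})^2+g+1=R^2+O(1)$$
and $R^2=g+(\sqrt g/\sigma-1)^2$ as in Appendix C.3. The ratio of the volumes of the unit balls in dimensions $g-1$ and $g$ is $\Theta(\sqrt g)$. Each cylinder therefore occupies a fraction
$$\varphi=\Theta\Big(\frac{(g+1)^{(g-1)/2}}{R'^{\,g}}\Big)=\Theta\big(g^{-1/2}(g/R^2)^{g/2}\big)$$
of $B_{R'}$. Lemma D.1 gives a codebook of size $O\big(g^{5/2}(R^2/g)^{g/2}\big)$.

To quantize $x\in B_r$, move to a nearest net point and sample its moment-matching distribution. In every unit direction, the error has $L^2$ norm at most $1+1/g$. Multiplying all vectors by $\sigma/(1+1/g)$ gives (1) on $B_{\sqrt g}$. ∎
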